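# Decoupling of polynomial processes for unconditional log-concave measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that unconditional log-concave random vectors satisfy a dimension-free decoupling inequality in every degree and in every normed space. If $X$ is such a vector in $\mathbb R^n$, $X^1,\dots,X^d$ are independent copies of it, and $P$ is a vector-valued polynomial of degree at most $d$, then for all $p\ge1$,
$$\|P(X)-\mathbb EP(X)\|_{L_p}\le C_d\sum_{k=1}^d\big\|(\mathbb ED^kP(X))(X^1,\dots,X^k)\big\|_{L_p},$$
where $C_d$ depends only on $d$. For Wick polynomials the comparison holds in the convex order. It follows that among isotropic, unconditional, log-concave vectors, the exponential vector is extremal for Wick polynomials of each degree, up to a constant depending on the degree.

**Résumé**

Nous établissons une inégalité de découplage pour les polynômes à valeurs vectorielles d'un vecteur aléatoire log-concave inconditionnel. La constante ne dépend que du degré. Il en résulte que, parmi les vecteurs log-concaves inconditionnels isotropes, le vecteur exponentiel est extrémal pour les polynômes de Wick, à une constante près qui ne dépend que du degré.

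## 1. Introduction

This note concerns processes that depend polynomially on an unconditional log-concave vector. We show that they are controlled by processes that are linear in each of several independent copies of the vector, although its coordinates may be dependent.

**Definition 1.1** A random vector $X$ in $\mathbb R^n$ is *log-concave* if it has a log-concave density on the affine hull of its support. It is *unconditional* if its law is invariant under changes of sign of the coordinates, and *isotropic* if it is centered with identity covariance. For integrable random vectors we write $W\preceq V$ (the *convex order*) if $\mathbb E\varphi(W)\le\mathbb E\varphi(V)$ for every real-valued convex function $\varphi$.

Products, powers and absolute values of vectors are taken coordinatewise. We denote by $\varepsilon,\varepsilon^1,\varepsilon^2,\dots$ uniform random sign vectors, independent of each other and of everything else. The constants $c,C$ are absolute and $C_d$ depends only on $d$; their values may change from line to line.

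A bounded family $(P_t)_{t\in T}$ of polynomials of degree at most $d$ is a single polynomial with values in $\ell_\infty(T)$. We therefore consider polynomials with values in a real normed space $E$, which may be assumed finite-dimensional. They are centered by the usual Wick (or Appell) procedure.

**Definition 1.2** Let $X$ have moments of all orders, and set $M_XQ(x)=\mathbb EQ(x+X)$. Since $M_X-I$ lowers the degree, $M_X$ is invertible on polynomials. Put ${:}Q(X){:}=(M_X^{-1}Q)(X)$. If $A$ is a symmetric $d$-linear map and $Q(x)=A(x,\dots,x)$, we denote this *Wick polynomial* by ${:}A(X){:}$.

For centered $X$ and $d=2$, one has ${:}A(X){:}=A(X,X)-\mathbb EA(X,X)$. Call $A$ *diagonal-free* if $A(e_{i_1},\dots,e_{i_d})=0$ whenever two indices agree. For such $A$ and unconditional $X$, one has ${:}A(X){:}=A(X,\dots,X)$. In general, Taylor's formula for $M_XP$ shows that a polynomial $P$ of degree at most $d$ satisfies
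$$P(X)-\mathbb EP(X)=\sum_{k=1}^d\frac1{k!}\,{:}A_k(X){:},\qquad A_k=\mathbb ED^kP(X).\tag{1}$$

**Question 1.3** For which log-concave vectors $X$ is it true that
$${:}A(X){:}\ \preceq\ C_d\,A(X^1,\dots,X^d)\tag{2}$$
for every normed space $E$ and every symmetric $d$-linear map $A:(\mathbb R^n)^d\to E$, where $X^1,\dots,X^d$ are independent copies of $X$?

For Gaussian vectors, and for diagonal-free forms in independent symmetric variables, such inequalities are classical; see [9] and [6]. Symmetry and good tails do not suffice. If $G$ is a standard Gaussian vector and $g$ an independent standard Gaussian variable, then $X=gG$ is isotropic, unconditional and subexponential. Yet $\operatorname{Var}\|X\|_2^2\ge2n^2$, while $\mathbb E\langle X^1,X^2\rangle^2=n$.

Thus the scalar quadratic case of (2) already contains the thin-shell bound, proved for unconditional measures by Klartag [7]. Variance bounds are now available for all log-concave measures, by Letwin's theorem on quadratic forms [12] and the solution of the Kannan–Lovász–Simonovits conjecture [4]. These are estimates for one function at a time, whereas (2) concerns suprema over arbitrary families.

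For suprema, the starting point is the Bobkov–Nazarov comparison [5] with the vector $Z$ whose coordinates are independent symmetric exponential variables of variance one. Put $E(T)=\mathbb E\sup_{t\in T}\langle Z,t\rangle$ and $d_2(T)=\sup_{t\in T}\|t\|_2$. The first part of the next theorem is due to Latała [11], and the second to Mendelson and Paouris [13].

**Theorem 1.4** *Let $X,X_1,\dots,X_N$ be independent, with a common isotropic, unconditional, log-concave law. Then $\mathbb E\sup_{t\in T}\langle X,t\rangle\le CE(T)$ for every bounded $T\subset\mathbb R^n$. If $T$ is symmetric, then*
$$\Psi_N(T,X):=\mathbb E\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-\|t\|_2^2\Big|\le C\Big(d_2(T)\frac{E(T)}{\sqrt N}+\frac{E(T)^2}{N}\Big).$$

The linear theory has since advanced considerably. Bednorz [2] characterized suprema of linear processes of unconditional log-concave vectors, and Zhang [16] compared weak and strong moments of all log-concave vectors. Inequality (2) makes such results applicable to polynomial processes, one argument at a time. To our knowledge it was not known in the unconditional class, even for $d=2$.

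We begin with diagonal-free forms, where the argument is short and the signs may be supplied from outside.

**Theorem 1.5** *Let $X$ be any centered log-concave vector, and let $A$ be symmetric, $d$-linear and diagonal-free. Then*
$$A(\varepsilon X,\dots,\varepsilon X)\preceq C_d\,A(\varepsilon^1X^1,\dots,\varepsilon^dX^d).$$
*If $X$ is unconditional, then also $\mathbb E\varphi(A(X^1,\dots,X^d))\le\mathbb E\varphi(C_dA(X,\dots,X))$ for every even convex $\varphi$.*

The idea is to condition on a sum of independent copies. By log-concavity, each copy then carries a fixed share of each coordinate of the sum, in the sense of geometric means.

Random signs are of no help for a polynomial in $x_1^2,\dots,x_n^2$, whose fluctuations come entirely from the dependent magnitudes. Our main result covers all polynomials.

**Theorem 1.6** *For every $d$ there is a constant $C_d$ such that (2) holds for every $n$, every unconditional log-concave vector $X$ in $\mathbb R^n$, every normed space $E$ and every symmetric $d$-linear map $A:(\mathbb R^n)^d\to E$. Consequently, for every polynomial $P:\mathbb R^n\to E$ of degree at most $d$ and every $p\ge1$,*
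$$\|P(X)-\mathbb EP(X)\|_{L_p}\le C_d\sum_{k=1}^d\big\|(\mathbb ED^kP(X))(X^1,\dots,X^k)\big\|_{L_p}.$$

For even convex test functions, (2) can be reversed, up to a constant $C_d$, in two cases: when $A$ is diagonal-free (Theorem 1.5), and for all $A$ when $X$ is a sum of $d$ i.i.d. vectors (Section 6). It cannot always be reversed, since $\operatorname{Var}\|X\|_2^2\le4$ on the isotropic Euclidean ball. We do not know whether Theorem 1.6 holds without unconditionality.

One step of the proof is a criterion that assumes no log-concavity. It derives domination in every degree from a conditional bound in degree one.

**Theorem 1.7** *Let $V$ and $\Xi$ be random vectors in $\mathbb R^n$ with moments of all orders, and let $\Xi$ be symmetric. Let $V'$ be an independent copy of $V$. Assume that, almost surely, the conditional law of $V-V'$ given $V+V'$ is dominated in the convex order by the law of $\Xi$. Then for every symmetric $d$-linear map $A$,*
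$${:}A(V){:}\ \preceq C_d\,A(\Xi^1,\dots,\Xi^d),$$
*where $\Xi^1,\dots,\Xi^d$ are independent copies of $\Xi$.*

We close with two consequences of Theorem 1.6. The first extends Latała's comparison to every degree.

**Corollary 1.8** *Let $X$ be isotropic, unconditional and log-concave, and let $A$ be symmetric and $d$-linear. Then ${:}A(X){:}\preceq C_dA(Z^1,\dots,Z^d)$, and for every even convex $\varphi$,*
$$\mathbb E\varphi({:}A(X){:})\le\mathbb E\varphi(C_d\,{:}A(Z){:}).$$
*In particular, $\Psi_N(T,X)\le C\Psi_N(T,Z)$ for every bounded $T$ and every $N$.*

Hence $\Psi_N(T,Z)$ is, up to a constant, the smallest bound on the quadratic empirical process that is valid for the whole class.

The second consequence is a moment formula of the kind known for independent variables with log-concave tails [1]. Let $Z_p(X)$ be the convex set with support function $t\mapsto\|\langle X,t\rangle\|_{L_p}$.

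**Corollary 1.9** *Let $X$ be unconditional and log-concave, and let $A$ be symmetric and $d$-linear. For $p\ge1$,*
$$\|{:}A(X){:}\|_{L_p}\le C_d\sum_{j=0}^d\mathbb E\sup_{v_1,\dots,v_j\in Z_p(X)}\|A(v_1,\dots,v_j,X^{j+1},\dots,X^d)\|.$$
*If $A$ is diagonal-free, the two sides are equivalent up to a constant depending on $d$. Moreover, for every such $A$, diagonal-free or not, and every $t>0$,*
$$\mathbb P(\|{:}A(X){:}\|>C_dt)\le C_d\,\mathbb P(\|A(X^1,\dots,X^d)\|\ge t).$$

## 2. Convex order and Wick polynomials

The following rules are consequences of Jensen's inequality.

- **(C1)** $\mathbb E[V\mid\mathcal F]\preceq V$.
- **(C2)** If $V$ is symmetric and $W_j\preceq c_jV$, then $\sum_j\lambda_jW_j\preceq cV$ for every $c\ge\sum_j|\lambda_j|c_j$, whatever the joint law of the $W_j$.
- **(C3)** The order is preserved by linear maps and may be checked conditionally. In particular, independent arguments of a multilinear map may be replaced by dominating ones, one at a time.
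- **(C4)** If $\xi$ has independent symmetric coordinates and $|\xi|\le b$, then $\xi\preceq b\varepsilon$.

**Lemma 2.1** *(i) If $\|\xi\|_\infty\le1$ and $\mathbb Ee^{\langle t,\xi\rangle}\le e^{\|t\|_2^2}$ for all $t$, then $\xi\preceq C\varepsilon$.*

*(ii) If $\xi$ is isotropic, unconditional and log-concave, then $\xi\preceq CZ$.*

**Proof.** The Bednorz–Latała theorem [3] states that every finite $T$ is contained in a sum $T_1+T_2$ with
$$\sup_{t\in T_1}\|t\|_1+\mathbb E\sup_{t\in T_2}\langle t,G\rangle\le C\,\mathbb E\max_{t\in T}\langle t,\varepsilon\rangle.$$
In case (i), the majorizing measure theorem [14] gives $\mathbb E\sup_{T_2}\langle t,\xi\rangle\le C\mathbb E\sup_{T_2}\langle t,G\rangle$. Therefore
$$\mathbb E\max_{t\in T}\langle t,\xi\rangle\le\mathbb E\max_{t\in T}\langle t,\eta\rangle\tag{3}$$
with $\eta=C\varepsilon$. In case (ii), (3) holds with $\eta=CZ$ by Theorem 1.4.

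We pass to the convex order by tensorization, an idea of Liu used in this way by van Handel [15]. Both hypotheses are stable under products. Hence (3) holds for the concatenations of $m$ independent copies of $\xi$ and of $\eta$.

Let $\varphi=\max_j(\langle t_j,\cdot\rangle+c_j)$ be a finite maximum, let $j(\xi)$ be a maximizing index, and put $\bar c=\mathbb Ec_{j(\xi)}$. For $\delta>0$ take
$$T=\Big\{m^{-1}(t_{j_1},\dots,t_{j_m}):\ m^{-1}\sum_lc_{j_l}\ge\bar c-\delta\Big\}.$$
The right side of (3) is at most $\mathbb E\varphi(\eta)-\bar c+\delta$. The choice $j_l=j(\xi^l)$ is admissible with probability tending to one as $m\to\infty$. By uniform integrability, the lower limit of the left side is at least $\mathbb E\varphi(\xi)-\bar c$. Thus $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\eta)$, and monotone convergence extends this to all convex $\varphi$. ∎

**Lemma 2.2** *Let $Q$ be a polynomial, and let all the vectors below have moments of all orders.*

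*(a) If $L$ is linear, then ${:}(Q\circ L)(V){:}={:}Q(LV){:}$, where the right side is formed with the law of $LV$.*

*(b) If $V,W$ are independent, then $\mathbb E[{:}Q(V,W){:}\mid V]={:}Q(V,0){:}$. A multilinear function of independent centered vectors equals its Wick version.*

*(c) If $V,V',W$ are independent, $V$ and $V'$ have the same law, and $\ell$ is a linear functional, then*
$${:}\ell(V-V')\,Q(V+V',W){:}=\ell(V-V')\;{:}Q(V+V',W){:}.$$

**Proof.** Part (a) follows from $M_V(P\circ L)=(M_{LV}P)\circ L$.

For (b), note that $M_{(V,W)}=M_VM_W$, where the factors act on separate variables. Taking the conditional expectation amounts to applying $M_W$ and setting the second variable to zero. Also, $M_V$ fixes linear functions when $V$ is centered.

For (c), let $P=M_{(V+V',W)}^{-1}Q$. Then
$$\mathbb E\big[\ell(x-x'+V-V')\,P(x+x'+V+V',y+W)\big]=\ell(x-x')\,Q(x+x',y),$$
because the term containing $\ell(V-V')$ changes sign when $V$ and $V'$ are exchanged. ∎

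## 3. Geometric means and diagonal-free forms

For a $k$-linear map $B$, write
$$B[a^1,\dots,a^k]=B(a^1\varepsilon^1,\dots,a^k\varepsilon^k).$$
Its law does not depend on the signs of the $a_i^j$. By (C3) and (C4), it increases in the convex order with each $|a_i^j|$. The next lemma is a form of Jensen's inequality in which the weights may depend on one another in any way.

**Lemma 3.1** *Let $a^1,\dots,a^k$ be random vectors with moments of all orders, such that each $\log|a_i^j|$ is integrable. Let $b^1,\dots,b^k$ be deterministic vectors with $|b_i^j|\le\exp\mathbb E\log|a_i^j|$. Then*
$$B[b^1,\dots,b^k]\preceq\pi^kB[a^1,\dots,a^k].$$

**Proof.** We may assume that $a_i^j>0$ and $\log b_i^j=\mathbb E\log a_i^j$. Extend $B$ to a complex multilinear map. Let the $\omega_i^j$ be independent and uniform on the unit circle, independently of the $a^j$. For a convex $\varphi$ and $z\in(\mathbb C^n)^k$, put
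$$F(z)=\mathbb E\varphi\big(\operatorname{Re}B(e^{z^1}\omega^1,\dots,e^{z^k}\omega^k)\big).$$
Since $\varphi$ is a supremum of affine functions, the continuous function $F$ is plurisubharmonic. By rotation invariance it depends only on $\operatorname{Re}z$. As in the three-lines theorem, such a function is convex. Jensen's inequality now gives
$$\operatorname{Re}B(b^1\omega^1,\dots,b^k\omega^k)\preceq\operatorname{Re}B(a^1\omega^1,\dots,a^k\omega^k).$$

Conditioning on the signs of the $\operatorname{Re}\omega_i^j$ shows that the left side dominates $(2/\pi)^kB[b^1,\dots,b^k]$. The right side is a sum of at most $2^k$ terms $\pm B(a^1\xi^1,\dots,a^k\xi^k)$, where each $\xi^j$ is $\operatorname{Re}\omega^j$ or $\operatorname{Im}\omega^j$. By (C2)–(C4), it is dominated by $2^kB[a^1,\dots,a^k]$. ∎

We combine this with Latała's inequality [10]: every real log-concave variable $\xi$ satisfies
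$$\exp\mathbb E\log|\xi|\ge c\,\mathbb E|\xi|.\tag{4}$$

**Proof of Theorem 1.5.** Assume that $d\ge2$, and delete the coordinates of $X$ that vanish identically. The others are almost surely nonzero.

Assign the indices $1,\dots,n$ independently and uniformly to sets $I_1,\dots,I_d$. Since $A$ is diagonal-free,
$$A(x,\dots,x)=d^d\,\mathbb EA(x1_{I_1},\dots,x1_{I_d}).$$
Signs on disjoint sets are independent, so $A(\varepsilon X,\dots,\varepsilon X)\preceq d^dA[X,\dots,X]$.

Let $S=X^1+\dots+X^d$. Given $X^1$, the vector $S$ is log-concave with mean $X^1$. Given $S$, each $X^j$ is log-concave by Prékopa's theorem, and has mean $S/d$ by exchangeability. Two conditional applications of Lemma 3.1 and (4) yield
$$A[X^1,\dots,X^1]\preceq C_dA[S,\dots,S],\qquad A[S,\dots,S]\preceq C_dA[X^1,\dots,X^d].$$
This proves the first assertion.

If $X$ is unconditional, then $|X|$ is log-concave. Put $R=\sum_j|X^j|$. By monotonicity, and then by Lemma 3.1 and (4) given $R$,
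$$A[X^1,\dots,X^d]\preceq A[R,\dots,R]\preceq C_dA[X^1,\dots,X^1].$$
It remains to use the polarization identity
$$d!\,A(x^1,\dots,x^d)=\sum_{J\subset\{1,\dots,d\}}(-1)^{d-|J|}A(x^J,\dots,x^J),\qquad x^J=\sum_{j\in J}x^j,\tag{5}$$
with $x^j=X\varepsilon^j$. A diagonal-free form is affine in each coordinate. Replacing one coordinate at a time therefore gives $A(X\varepsilon^J,\dots,X\varepsilon^J)\preceq d^dA(X\varepsilon,\dots,X\varepsilon)$. Since $X\varepsilon$ has the law of $X$, the second assertion follows. ∎

## 4. From degree one to every degree

**Proof of Theorem 1.7.** Let $V^1,V^2,\dots$ be independent copies of $V$. To a monomial $q=v_{j_1}\cdots v_{j_d}$ in commuting formal variables, with repetitions allowed, associate
$$\langle q\rangle={:}A(V^{j_1},\dots,V^{j_d}){:},$$
and extend this linearly to homogeneous polynomials of degree $d$. This is well defined by the symmetry of $A$ and Lemma 2.2(a).

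We prove by induction on $d$ that every monomial satisfies
$$\langle q\rangle\preceq C_dA(\Xi^1,\dots,\Xi^d).\tag{6}$$
The case $d=0$ is trivial, and the theorem is the case $q=v_1^d$.

*Step 1.* Call a polynomial *elementary* if it has the form
$$e=(v_a-v_b)(v_a+v_b)^{m-1}h,$$
where $a\ne b$, $m\ge1$, and $h$ is a monomial of degree $d-m$ involving neither $v_a$ nor $v_b$.

By Lemma 2.2(c), $\langle e\rangle=L(V^a-V^b)$ for a random linear map $L$ that depends only on $V^a+V^b$ and the other copies. Conditioning on these vectors and using the hypothesis gives $\langle e\rangle\preceq L(\Xi^1)$, with $\Xi^1$ independent of $L$.

For fixed $y$, the vector $L(y)$ is a sum of $2^{m-1}$ Wick monomials of the $(d-1)$-linear map $A(y,\cdot,\dots,\cdot)$. The induction hypothesis and (C2) show that elementary polynomials satisfy (6).

*Step 2.* We claim that, for $a,b,m,h$ as above, $(v_a^m-v_b^m)h$ is a linear combination of elementary polynomials. We use induction on $m$, the case $m=1$ being the definition.

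The polynomial $(v_a-v_b)(v_a+v_b)^{m-1}$ is antisymmetric in $v_a,v_b$. It therefore differs from $v_a^m-v_b^m$ by a linear combination of the polynomials $v_a^rv_b^s-v_b^rv_a^s$, with $r+s=m$ and $r,s\ge1$. Choose a variable $v_c$ that differs from $v_a,v_b$ and does not occur in $h$. Then
$$v_a^rv_b^s-v_b^rv_a^s=(v_a^r-v_c^r)v_b^s+(v_b^s-v_a^s)v_c^r+(v_c^r-v_b^r)v_a^s.$$
After multiplication by $h$, each term on the right is covered by the induction hypothesis, since $r,s<m$. This proves the claim.

*Step 3.* Given a monomial $q$, replace its distinct variables one at a time by new ones, and call the result $q'$. By Step 2, $q-q'$ is a linear combination of elementary polynomials. There are finitely many monomials of degree $d$ up to relabeling, so the sum of the absolute values of the coefficients is bounded in terms of $d$.

By Step 1 and (C2), $q-q'$ satisfies (6). Finally, $\langle q'\rangle$ is centered and independent of $\langle q\rangle$. Hence $\langle q\rangle\preceq\langle q-q'\rangle$ by (C1). ∎

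## 5. Proof of the main result

We will condition on a sum of square roots of magnitudes. Square-root coordinates appear in Klartag's work [8]. Conditioning on $\sqrt{|X|}+\sqrt{|X'|}$ and then applying the Bednorz–Latała theorem is an idea taken from [2, Lemma 5.3], where it is used for linear functionals of $|X|$. Theorem 1.7 carries this conditional estimate to polynomials. Lemma 3.1 then allows us to remove the random weights created by the conditioning.

**Lemma 5.1** *Let $U$ have a density on $(0,1)^n$ of the form $\prod_iu_i$ times a log-concave function. Let $\sigma$ be an independent uniform sign vector. Fix $w\in\mathbb R^n$ and set $\zeta=w\sigma U^2$. Then every $E$-valued polynomial $F$ of degree at most $d$ satisfies*
$$F(\zeta)-\mathbb EF(\zeta)\preceq C_d\,D^JF(\zeta)[w,\dots,w],$$
*where $J$ is uniform on $\{1,\dots,d\}$ and independent of everything else.*

**Proof.** We first check the hypothesis of Theorem 1.7 for $V=(\sigma,U)$. The function $ue^{u^2/2}$ is log-concave on $(0,1)$. Hence the density of $U$ is $e^{-\|u\|_2^2/2}$ times a log-concave function.

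Given $U+U'$, the vector $U-U'$ therefore has a density $e^{-\|x\|_2^2/4}\kappa(x)$, where $\kappa$ is even, log-concave and supported in $[-1,1]^n$. Its Laplace transform at $t$ is
$$e^{\|t\|_2^2}\int e^{-\|x-2t\|_2^2/4}\kappa(x)\,dx\le e^{\|t\|_2^2}.$$
Indeed, the integral is an even log-concave function of $t$, equal to one at zero. By Lemma 2.1, $U-U'$ is conditionally dominated by $C\varepsilon$.

Given $V+V'$, the vector $\sigma-\sigma'$ is independent of $U-U'$, and has independent symmetric coordinates bounded by two. So Theorem 1.7 applies with $\Xi=C\eta$, where $\eta$ is a uniform sign vector in $\mathbb R^{2n}$.

Put $Q(s,u)=F(wsu^2)$ and $A_k=\mathbb ED^kQ(V)$. By (1),
$$F(\zeta)-\mathbb EF(\zeta)=\sum_{k=1}^{3d}\frac1{k!}\,{:}A_k(V){:}.$$
Theorem 1.7 and (C1) give
$${:}A_k(V){:}\ \preceq C_d\,D^kQ(V)(\eta^1,\dots,\eta^k).$$

By the chain rule,
$$D^kQ(V)(\eta^1,\dots,\eta^k)=\sum_{\Pi}D^{|\Pi|}F(\zeta)\big((wg_I)_{I\in\Pi}\big).$$
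Here $\Pi$ runs over the partitions of $\{1,\dots,k\}$, and $g_I$ is the derivative of $(s,u)\mapsto su^2$ at $V$ in the directions $(\eta^l)_{l\in I}$. Given $V$, the vectors $g_I$, $I\in\Pi$, are independent. Each has independent symmetric coordinates bounded by six.

Partitions with more than $d$ blocks contribute zero. For $j\le d$, let $W_j$ be the sum of the terms with $j$ blocks. By (C2)–(C4), $W_j\preceq C_dD^jF(\zeta)[w,\dots,w]$. Convexity gives $\sum_{j\le d}W_j\preceq dW_J$. Summing over $k$ with (C2) completes the proof. ∎

**Proof of Theorem 1.6.** The second assertion follows from the first and (1). We prove (2) by induction on $d$, the cases $d=0,1$ being trivial.

After deleting the coordinates that vanish identically, we may assume that $X$ has an unconditional log-concave density $f$. Let $P$ be the polynomial obtained by applying $M_X^{-1}$ to $A(x,\dots,x)$, so that $P(X)={:}A(X){:}$.

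Call a random vector *controlled* if it is dominated in the convex order by $C_dA(X^1,\dots,X^d)$. By (C2), linear combinations of controlled vectors are controlled, provided that the number of terms and the coefficients are bounded in terms of $d$.

*Step 1: conditioning.* Let $X=X^0,X^1,\dots,X^d$ be independent copies, and set
$$Y^j=\sqrt{|X^j|},\qquad H=Y^0+\dots+Y^d,\qquad w=H^2.$$
On the positive orthant, $-\log f$ is convex and nondecreasing in each coordinate. Hence $f(y^2)$ is log-concave there, and so is the density $g(y)=4^nf(y^2)\prod_iy_i$ of $Y^j$.

Given $H=h$, the vector $U=Y^0/h$ has density on $(0,1)^n$ proportional to
$$\Big(\prod_iu_i\Big)\,f(h^2u^2)\,g^{*d}(h-hu).$$
The convolution power $g^{*d}$ is log-concave. Moreover, $X=w\sigma U^2$, where the sign vector $\sigma$ of $X$ is uniform and independent of all the magnitudes. So Lemma 5.1 applies to $X$, conditionally on $H$.

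By exchangeability, each $Y_i^j$ is conditionally log-concave with mean $H_i/(d+1)$. Together with (4), this gives
$$|X_i^j|\le w_i,\qquad\exp\mathbb E\big[\log|X_i^j|\,\big|\,H\big]\ge\frac{c\,w_i}{(d+1)^2}.\tag{7}$$

*Step 2: independent weights.* For $0\le k\le d$, put $B_k=D^kP(X)$ and $\bar B_k=\mathbb E[B_k\mid H]$. Since $M_X$ commutes with differentiation, for fixed $v_1,\dots,v_k$ we have
$$B_k(v_1,\dots,v_k)=\frac{d!}{(d-k)!}\,{:}A(v_1,\dots,v_k,X,\dots,X){:}.$$
If $k\ge1$, this is a Wick polynomial of degree less than $d$. The vectors $\varepsilon^jX^j$, $j\ge1$, are independent copies of $X$, independent of $B_k$. The induction hypothesis, applied conditionally on them, shows that
$$B_k[X^1,\dots,X^k]\ \text{ is controlled for }1\le k\le d.\tag{8}$$

*Step 3: dependent weights.* Define
$$\alpha_k=B_k[w,\dots,w],\qquad\rho_k=(B_k-\bar B_k)[w,\dots,w],$$
and put $\alpha_k=0$ for $k>d$. Condition on $H,\varepsilon^1,\dots,\varepsilon^k$, and apply Lemma 5.1 to $F(x)=D^kP(x)(w\varepsilon^1,\dots,w\varepsilon^k)$, using new sign vectors. This gives
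$$\rho_k\preceq C_d\,\alpha_{k+J},\qquad0\le k\le d.\tag{9}$$

We now show, by descending induction on $k$, that $\alpha_k$ is controlled for $k\ge1$. This is clear for $k>d$. Fix $1\le k\le d$ and suppose that it holds for all larger indices. Then $\rho_k$ is controlled, by (9).

Conditionally on $X^0,\dots,X^d$, the first part of (7) gives
$$(B_k-\bar B_k)[X^1,\dots,X^k]\preceq\rho_k.$$
Subtracting the left side from the vector in (8), we see that $\bar B_k[X^1,\dots,X^k]$ is controlled.

Given $H$, the map $\bar B_k$ is deterministic. Lemma 3.1 and the second part of (7) therefore give
$$\bar B_k[w,\dots,w]\preceq C_d\,\bar B_k[X^1,\dots,X^k].$$
Hence $\alpha_k=\rho_k+\bar B_k[w,\dots,w]$ is controlled. This completes the descending induction.

*Step 4: conclusion.* By (9) with $k=0$, the vector $\rho_0=P(X^0)-\mathbb E[P(X^0)\mid H]$ is controlled. So is $P(X^1)-\mathbb E[P(X^1)\mid H]$, which has the same law. The two conditional expectations coincide by exchangeability, so $P(X^0)-P(X^1)$ is controlled. Since $\mathbb EP(X^1)=0$, conditioning on $X^0$ proves (2). ∎

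## 6. Proofs of the applications

We first prove the converse announced after Theorem 1.6. Let $S=V^1+\dots+V^d$ be a sum of i.i.d. centered vectors with moments of all orders. Taking Wick versions of both sides of (5), Lemma 2.2 gives
$$d!\,A(V^1,\dots,V^d)=\sum_J(-1)^{d-|J|}\,\mathbb E\big[{:}A(S){:}\,\big|\,V^j,\ j\in J\big].$$
Also $S\preceq dV^1$, by convexity. Thus, for independent copies $S^1,\dots,S^d$ of $S$ and every even convex $\varphi$,
$$\mathbb E\varphi(A(S^1,\dots,S^d))\le\mathbb E\varphi(d^dA(V^1,\dots,V^d))\le\mathbb E\varphi(C_d\,{:}A(S){:}).\tag{10}$$

**Proof of Corollary 1.8.** The first assertion follows from Theorem 1.6, Lemma 2.1(ii) and (C3). The vector $Z$ is infinitely divisible, since each coordinate is a difference of two independent exponential variables. Hence (10) applies to $S=Z$ and gives the second assertion.

For the last one, use the isotropic, unconditional, log-concave vector $(X_1,\dots,X_N)\in\mathbb R^{nN}$ and the $\ell_\infty(T)$-valued form
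$$A(x,y)=\Big(\frac1N\sum_{i=1}^N\langle x_i,t\rangle\langle y_i,t\rangle\Big)_{t\in T}.\qquad∎$$

**Proof of Corollary 1.9.** Zhang's theorem [16, Theorem 1.1] says that for a log-concave vector $X$, a seminorm $q$ and $p\ge1$,
$$\|q(X)\|_{L_p}\le\mathbb Eq(X)+C\sup_{v\in Z_p(X)}q(v).$$
Here the supremum equals the largest $L_p$ norm of a linear functional dominated by $q$. In particular, both it and the expectation are at most $\|q(X)\|_{L_p}$.

Apply the theorem to $\eta=\|A(X^1,\dots,X^d)\|$, one argument at a time. This produces $2^d$ expressions with nested expectations and suprema. Each increases when all its suprema are moved inside the expectations. By the symmetry of $A$, $\|\eta\|_{L_p}$ is therefore at most $C_d$ times the sum in the statement.

Conversely, replacing the suprema successively by $L_p$ norms bounds each term of that sum by $\|\eta\|_{L_p}$. Theorems 1.5 and 1.6 now give the assertions on moments.

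For the tails we use the standard Paley–Zygmund argument. Choose $C_d$ so that $\xi=\|{:}A(X){:}\|/C_d$ satisfies $\|\xi\|_{L_p}\le\|\eta\|_{L_p}$ for all $p\ge1$. Borell's inequality $\|q(X)\|_{L_{2p}}\le C\|q(X)\|_{L_p}$, applied to each argument, gives $\|\eta\|_{L_{2p}}\le K\|\eta\|_{L_p}$ with $K=C^d$. By the Chebyshev and Paley–Zygmund inequalities,
$$\mathbb P\big(\xi>4K^2\|\eta\|_{L_p}\big)\le(2K)^{-2p}\le\mathbb P\big(\eta\ge\tfrac12\|\eta\|_{L_p}\big).$$
This settles the case in which $2t=\|\eta\|_{L_p}$ for some $p\ge1$. If $2t<\|\eta\|_{L_1}$, then $\mathbb P(\eta\ge t)\ge(2K)^{-2}$. If $2t\ge\|\eta\|_{L_\infty}$, then $\xi\le2t$ almost surely. The tail estimate follows in all three cases. ∎
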